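# Kullback-Leibler Regression Across Many Small Environments: Exact Bias and Minimax Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kullback-Leibler (KL) regression recovers a confounded causal vector from the gap between the arithmetic and harmonic means of the environments' covariance matrices. We ask what accuracy this gap guarantees when there are many environments, each with a fixed number $n$ of Gaussian samples in dimension $D$. KL regression is then inconsistent, and rescaling its harmonic mean removes the bias. For interventions on the covariates, we compute the worst-case asymptotic variance of a refitted version and determine when it is exactly minimax. This happens if and only if an explicit function of $n$, $D$ and the gap belongs to $\{1,\dots,D-1\}\cup(D-1,\infty)$, and matrix beta environments are then least favorable. When $n\le D+1$, every individual model can still be estimated at the parametric rate, but no value of the gap bounds the worst-case variance.

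## 1 Introduction

Heterogeneous data often arrive in many small batches, such as plates, donors or perturbations. The number of batches can be increased, but the covariance within each batch remains poorly estimated. This matters for causal methods that draw their information from differences between covariances.

Roquero Gimenez and Zou (2020) introduced such a method, KL regression. It identifies the causal vector when a matrix $S_\beta$ is invertible. Up to a scalar, $S_\beta=H^{-1}A-I$, where $A$ and $H$ are weighted arithmetic and harmonic means of the covariance matrices of the covariates. They report that the method improves with more diverse environments and deteriorates when environments are split. They also note that it needs invertible sample covariances, a requirement they hope to remove.

These observations suggest a question. *If the gap between the two means is all that we know about the environments, how much information is a batch of $n$ samples guaranteed to carry, and does KL regression extract all of it?*

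**Our Contributions.** Let $m=n-D-1$, and suppose that $A\succeq(1+g)H$. We compute the bias of KL regression as the number of environments grows, and remove it by multiplying the empirical harmonic mean by $n/m$. For interventions on the covariates and $m\geq1$, a refitted version has worst-case normalized variance

$$
v(g)=\frac1n+\frac1{mg}+\frac{D+1}{nmg^2}, \tag{1}
$$

where the worst case includes all strengths of confounding. Our main result is that (1) is the exact minimax variance if and only if

$$
r:=\frac{nmg}{ng+D+1}\ \in\ \mathcal G_D:=\{1,\dots,D-1\}\cup(D-1,\infty). \tag{2}
$$

In particular, this holds whenever $gn(n-2D)\ge D^2-1$. If $n\le D+1$, the minimax variance is infinite for every $g$.

Section 2 presents the model and earlier work. Section 3 corrects the estimator, and Section 4 establishes its optimality. Proofs are in the Appendix.

## 2 Confounding with Many Small Environments

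### 2.1 Generating Environments at Random

In the linear structural equation model (SEM) of Roquero Gimenez and Zou, interventions change the noise of the covariates $X_e\in\mathbb R^D$ and of the response $Y_e$. The latent confounders are unaffected. Their Proposition 1 gives

$$
Y_e=\beta^{*T}X_e+R_e,\qquad \operatorname{Cov}(X_e,R_e)=\eta^*,
$$

with $\beta^*$ and $\eta^*$ common to all environments. Write

$$
\Sigma_e=\operatorname{Cov}(X_e),\qquad \rho_e=\operatorname{Var}(R_e),\qquad \theta_e=\eta^{*T}\Sigma_e^{-1}\eta^*.
$$

The least squares coefficient in environment $e$ is $\beta_e=\beta^*+\Sigma_e^{-1}\eta^*$, and its residual variance is $\sigma_e^2=\rho_e-\theta_e$.

We assume that the joint covariances of $(X_e,Y_e)$, for $e=1,\dots,E$, are i.i.d. from an unknown law. This law has bounded support, and the inverse of the joint covariance has finite mean. Given its covariance, each environment supplies $n$ independent centered Gaussian samples, stacked as $\mathbf X_e\in\mathbb R^{n\times D}$ and $\mathbf Y_e\in\mathbb R^n$. Unless stated otherwise, $E\to\infty$ with $n$ and $D$ fixed. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

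We call the model *shift-$X$* if there are no interventions on the response, so that $\rho_e=\rho$ for all $e$. With $\gamma=\eta^*/\rho$ and $\Lambda_e=\Sigma_e-\eta^*\eta^{*T}/\rho$, it takes the form

$$
X_e=\xi_e+\gamma R_e,\qquad \xi_e\mid\Lambda_e\sim\mathcal N(0,\Lambda_e),\qquad R_e\sim\mathcal N(0,\rho)\ \text{ independent of }(\xi_e,\Lambda_e). \tag{3}
$$

Conversely, (3) defines an SEM of the above kind, with $R_e$ as the latent variable.

**Related Literature.** Identification through changing covariances appears in Rigobon (2003) and in Causal Dantzig (Rothenhäusler et al., 2019). Long et al. (2022) derive optimal weights for a fixed collection of the Causal Dantzig moment conditions, and Wang et al. (2024) obtain convergence rates from risk invariance. Schur et al. (2026) prove consistency for many small environments, using shifts in means. To our knowledge, no exact minimax variance was known for covariance shifts in small environments.

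The bias that we find is an incidental parameter effect (Neyman and Scott, 1948), and our correction resembles the $k$-class corrections for instrumental variables (Nagar, 1959; Bekker, 1994). Lodhia et al. (2022) study the shrinkage of harmonic means of sample covariances. The factor $n-D-1$ also occurs in the matrix Stein estimator of Efron and Morris (1972).

The closest efficiency results concern errors in variables (Bickel and Ritov, 1987) and source separation (Amari and Cardoso, 1997; Pham and Cardoso, 2001; Chen and Bickel, 2006). Proposition 4 adapts their reasoning to batches. Minimizing Fisher information over a class of laws is the approach of Huber (1964). Our main contribution is to carry it out for the class defined by $S_\beta$.

### 2.2 Arithmetic and Harmonic Means of the Environments

Let $A_\Sigma=\mathbb E\Sigma_e$ and $H_\Sigma=(\mathbb E\Sigma_e^{-1})^{-1}$. Since

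$$
A_\Sigma-H_\Sigma=\mathbb E\big[(\Sigma_e-H_\Sigma)\Sigma_e^{-1}(\Sigma_e-H_\Sigma)\big],
$$

the kernel of this gap consists of the vectors $b$ for which $\Sigma_eb$ is almost surely constant. The same is true for means taken with positive weights. We assume throughout that the kernel is trivial.

We say that the *diversity is at least $g>0$* if $A_\Sigma\succeq(1+g)H_\Sigma$. Equivalently, the equal-weight version $H_\Sigma^{-1}A_\Sigma-I$ of $S_\beta$ has all its eigenvalues at least $g$.

In a shift-$X$ model, $A$ and $H$ will denote the two means of $\Lambda_e$. We have $u^TH_\Sigma u=\min\mathbb E[z^T\Sigma_ez]$, where the minimum is over random vectors $z$ with mean $u$, and likewise for $H$. Jensen's inequality then gives $H_\Sigma\succeq H+\eta^*\eta^{*T}/\rho$. Therefore

$$
H\preceq H_\Sigma,\qquad A-H\succeq A_\Sigma-H_\Sigma. \tag{4}
$$

## 3 Debiased Kullback-Leibler Regression

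### 3.1 Correcting the Harmonic Mean

Let $\hat\Sigma_e=\mathbf X_e^T\mathbf X_e/n$, and let $\hat\beta_e$ and $\hat\sigma_e^2$ be the least squares estimates in environment $e$. For weights $w_e$ summing to one, put $\hat A=\sum_ew_e\hat\Sigma_e$ and $\hat H=(\sum_ew_e\hat\Sigma_e^{-1})^{-1}$, and define

$$
\hat\beta(\kappa)=(\hat A-\kappa\hat H)^{-1}\sum_ew_e(\hat\Sigma_e-\kappa\hat H)\hat\beta_e .
$$

KL regression is $\hat\beta(1)$ with $w_e\propto\hat\sigma_e^{-2}$. We call $\hat\beta(n/m)$ *debiased KL regression*.

**Proposition 1.** *Let $w_e\propto\hat\sigma_e^{-2}$, and assume that $n\ge D+3$ and $\mathbb E[\Sigma_e^{-1}/\sigma_e^2]$ is finite. Let $A_w,H_w$ be the two means of $\Sigma_e$ weighted by $\sigma_e^{-2}$. Almost surely,*

$$
\hat\beta(1)\to\beta^*+(D+1)(nA_w-mH_w)^{-1}\eta^*,\qquad \hat\beta(n/m)\to\beta^*.
$$

*With equal weights, the same conclusions hold for $n\ge D+2$, with $A_\Sigma,H_\Sigma$ in place of $A_w,H_w$.*

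As the gap closes, the bias of KL regression approaches $A_w^{-1}\eta^*$, the bias of pooled weighted least squares.

The variance of the corrected estimator is governed by

$$
V(A,H)=\frac1n(A-H)^{-1}+\frac{D+1}{nm}(A-H)^{-1}H(A-H)^{-1}. \tag{5}
$$

The first term corresponds to the conditional variance in Proposition 4 of Roquero Gimenez and Zou. The second is the cost of small environments.

**Proposition 2.** *Let $n\ge D+4$, use equal weights, and put $c=\frac{(D+3)m}{(D+1)(m-2)}\le6$. If $\sigma_e^2+2c\theta_e\le s^2$ almost surely, then $\sqrt E(\hat\beta(n/m)-\beta^*)$ has a centered Gaussian limit with covariance at most $s^2V(A_\Sigma,H_\Sigma)$.*

Both propositions allow interventions on the response. We prove them in Appendices A.1 and A.2.

### 3.2 Refitting on Deconfounded Covariates

In a shift-$X$ model, we can remove the extra cost of confounding by using an estimate of $\xi_e$ as the covariate. For a smooth map $G:\mathbb R^{n\times D}\to\mathbb R^{n\times D}$, define the $D\times D$ matrix

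$$
(\operatorname{div}G)_{jk}=\sum_{i=1}^n\partial G_{ij}/\partial x_{ik}.
$$

The refit has three steps.

1. From the first $\lceil E^{2/3}\rceil$ environments, compute the pilot estimates $\tilde\beta,\tilde\gamma$ of Lemma 6. In every environment, set $\tilde{\mathbf R}_e=\mathbf Y_e-\mathbf X_e\tilde\beta$ and $\tilde{\boldsymbol\xi}_e=\mathbf X_e-\tilde{\mathbf R}_e\tilde\gamma^T$.
2. Choose a map $\hat G$. Let $\hat C$ be $n$ times the inverse of the pilot average of $\operatorname{div}\hat G(\tilde{\boldsymbol\xi}_e)$, and set $\hat F(x)=x-\hat G(x)\hat C^T$.
3. Summing over the remaining environments, return

$$
\hat\beta=\tilde\beta+\Big(\sum_e\hat F(\tilde{\boldsymbol\xi}_e)^T\tilde{\boldsymbol\xi}_e\Big)^{-1}\sum_e\hat F(\tilde{\boldsymbol\xi}_e)^T\tilde{\mathbf R}_e. \tag{6}
$$

The map $x(x^Tx)^{-1}$ has divergence $m(x^Tx)^{-1}$. For this choice, the update in (6) is the debiased KL regression of $\tilde{\mathbf R}$ on $\tilde{\boldsymbol\xi}$, with the harmonic mean computed on the pilot environments. We add a vanishing ridge and define *refitted KL regression* by

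$$
\hat G(x)=x\big(x^Tx+I/\log E\big)^{-1}.
$$

**Proposition 3.** *In every shift-$X$ model with $n\ge D+2$, refitted KL regression satisfies*

$$
\sqrt E(\hat\beta-\beta^*)\Rightarrow\mathcal N\big(0,\rho V(A,H)\big).
$$

The limit depends on the law of $\Lambda_e$ only through its two means. The proof is in Appendix A.3.

## 4 Optimality of Kullback-Leibler Regression

### 4.1 The Information in One Environment

Consider a shift-$X$ model and drop the index $e$. Let $\boldsymbol\xi\in\mathbb R^{n\times D}$ and $\mathbf R\in\mathbb R^n$ stack the samples of one environment. Define

$$
\Psi=\boldsymbol\xi\,\mathbb E[\Lambda^{-1}\mid\boldsymbol\xi],\qquad H_n=n\big(\mathbb E[\Psi^T\Psi]\big)^{-1},\qquad V^*=\frac1n(A-H_n)^{-1}.
$$

The matrix $H_n$ is the version of the harmonic mean that can be used when $\Lambda$ is seen only through $n$ samples.

**Proposition 4.** *In every shift-$X$ model, and for every $n\geq1$, the following hold.*

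*(a) $A\succ H_1\succeq H_2\succeq\cdots$, and this sequence converges to $H$.*

*(b) There is a $2D$-parameter family of shift-$X$ models $P_t$, with causal vectors $\beta(t)$ and with $P_0$ the given model, such that every estimator $T_E$ and every $Q\succeq0$ satisfy*

$$
\lim_{K\to\infty}\liminf_{E\to\infty}\sup_{|t|\le K/\sqrt E}E\cdot\mathbb E_t\big|Q^{1/2}(T_E-\beta(t))\big|^2\ \ge\ \rho\operatorname{tr}(QV^*).
$$

*(c) There is a choice of $\hat G$, using only the data, for which (6) satisfies $\sqrt E(\hat\beta-\beta^*)\Rightarrow\mathcal N(0,\rho V^*)$.*

Thus $\rho V^*$ is the efficient covariance. Part (c) needs no invertible sample covariance within an environment. We prove the proposition in Appendix A.4.

### 4.2 The Exact Minimax Variance

Let $\mathcal P_g$ be the class of shift-$X$ models with diversity at least $g$. We measure error in the norm of $A_\Sigma$, which makes the problem invariant under linear changes of covariates. Define

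$$
\mathcal R^*(g)=\sup_{\mathcal P_g}\frac{\operatorname{tr}(A_\Sigma V^*)}D,\qquad \mathcal R^{KL}(g)=\sup_{\mathcal P_g}\frac{\operatorname{tr}(A_\Sigma V(A,H))}D .
$$

By Proposition 4, $\mathcal R^*(g)$ is the minimax asymptotic variance in Huber's sense, in units of $\rho$. By Proposition 3, $\mathcal R^{KL}(g)$ is the worst-case variance of refitted KL regression.

**Theorem 5.** *Let $g>0$. For $n\ge D+2$, define $v(g)$ and $r$ by (1) and (2).*

*(a) If $n\ge D+2$, then $\mathcal R^*(g)\le\mathcal R^{KL}(g)=v(g)$.*

*(b) If $n\ge D+2$, then $\mathcal R^*(g)=v(g)$ if and only if $r\in\mathcal G_D$.*

*(c) If $n\ge D+2$, then $\mathcal R^*(g)\ge v(g')$, where $g'=\frac{\lceil r\rceil(D+1)}{n(m-\lceil r\rceil)}$ and $v(\infty)=1/n$.*

*(d) If $n\le D+1$, then $\mathcal R^*(g)=\infty$.*

The proof is in Appendix A.5. The least favorable environments in (b) follow a matrix beta law. Under this law, the scatter matrix $W=\boldsymbol\xi^T\boldsymbol\xi$ is Wishart with $n-r$ degrees of freedom, and

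$$
\mathbb E[\Lambda^{-1}\mid\boldsymbol\xi]=I+rW^{-1}.
$$

The inverse sample covariance used by KL regression is therefore exactly the right statistic. For integer $r<D$, each of these environments shrinks the covariates in $r$ random directions. No such law exists for a non-integer $r<D-1$, which explains the discrete part of (2).

The loss from rounding $r$ vanishes in high dimension. If $g$ is fixed and $D,n\to\infty$ with $D/n\to\alpha\in(0,1)$, then $r/m\to g/(g+\alpha)$ and $g'\to g$. Parts (a) and (c) give

$$
n\,\mathcal R^*(g)\to\Big(1+\frac1g\Big)\Big(1+\frac{\alpha}{(1-\alpha)g}\Big).
$$

Part (d) shows how far the invertibility requirement can be relaxed. Estimation is possible for every $n$, by Proposition 4. A variance guarantee in terms of the diversity alone is possible exactly when $n\ge D+2$.

### 4.3 Numerical Illustration

Table 1 evaluates our formulas for $D=100$ and $A_\Sigma=1.1H_\Sigma$. Condition (2) holds in every column. The second row divides $v(g)$ by $(1+g)/(ng)$, the value suggested by the first term of (5).

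**Table 1.** Limiting bias and minimax variance for $g=0.1$.

| | $n=500$ | $n=1000$ | $n=5000$ |
|---|---|---|---|
| Share of pooled bias retained by uncorrected KL regression (equal weights) | 74% | 55% | 18% |
| Unavoidable inflation of the worst-case variance | 3.53 | 2.12 | 1.21 |

## 5 Discussion

KL regression was derived from a population loss. Theorem 5 gives it a second justification: after correction and refitting, it attains the best variance that its own measure of diversity can guarantee, whenever (2) holds.

Our results assume Gaussian data and many environments. We have not determined $\mathcal R^*(g)$ exactly for non-integer $r<D-1$. With interventions on the response and $\rho_e\le\rho$, our lower bounds remain valid. For $n\ge D+4$, Proposition 2 then gives the upper bound $v(g)$ when $\eta^*=0$, and $2c\,v(g)$ in general. The exact constant for that larger class remains open.

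## Appendix A: Proofs

### A.1 Proof of Proposition 1

Condition on the covariance of environment $e$. The residual sum of squares is distributed as $\sigma_e^2\chi^2_{n-D}$ and is independent of $(\mathbf X_e,\hat\beta_e)$. For $n\ge D+3$, the mean of $\hat\sigma_e^{-2}$ is therefore a fixed multiple of $\sigma_e^{-2}$. Moreover,

$$
\mathbb E\hat\Sigma_e=\Sigma_e,\qquad \mathbb E\hat\Sigma_e^{-1}=\frac nm\Sigma_e^{-1},\qquad \mathbb E[\hat\beta_e\mid\mathbf X_e]=\beta^*+\Sigma_e^{-1}\eta^*.
$$

The strong law of large numbers gives $\hat A\to A_w$ and $\hat H\to\frac mnH_w$, as well as

$$
\sum_ew_e\hat\Sigma_e\hat\beta_e\to A_w\beta^*+\eta^*,\qquad \sum_ew_e\hat\beta_e\to\beta^*+H_w^{-1}\eta^*.
$$

For $\kappa\le n/m$, it follows that

$$
\hat\beta(\kappa)\to\beta^*+\Big(1-\frac{\kappa m}n\Big)\Big(A_w-\frac{\kappa m}nH_w\Big)^{-1}\eta^*.
$$

Take $\kappa=1$ and $\kappa=n/m$. With equal weights, the argument needs only $m\ge1$. ∎

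### A.2 Proof of Proposition 2

Put $\check H=\frac nm\hat H$, which converges to $H_\Sigma$. By definition,

$$
(\hat A-\check H)\big(\hat\beta(n/m)-\beta^*\big)=\frac1E\sum_e\big[\hat\Sigma_e(\hat\beta_e-\beta^*)-\eta^*\big]-\frac{\check H}E\sum_e\Big[\hat\beta_e-\beta^*-\frac mn\hat\Sigma_e^{-1}\eta^*\Big].
$$

Both summands are centered given the environment's covariance, and the moments below show that they have finite variance. The central limit theorem gives the limiting covariance $(A_\Sigma-H_\Sigma)^{-1}\operatorname{Cov}(\psi)(A_\Sigma-H_\Sigma)^{-1}$, where

$$
\psi=(\hat\Sigma_e-H_\Sigma)(\hat\beta_e-\beta_e)+\Big[(\hat\Sigma_e-\Sigma_e)\Sigma_e^{-1}\eta^*+H_\Sigma\Big(\frac mn\hat\Sigma_e^{-1}-\Sigma_e^{-1}\Big)\eta^*\Big].
$$

Condition on the covariance. The two parts of $\psi$ are uncorrelated, since the first is centered given $\mathbf X_e$. Fix $u\in\mathbb R^D$ and put

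$$
a=\Sigma_e^{1/2}u,\qquad b=\Sigma_e^{-1/2}H_\Sigma u,\qquad z=\Sigma_e^{-1/2}\eta^*.
$$

The first part of $u^T\psi$ has variance $\sigma_e^2N_e$, where

$$
N_e=\frac{|a-b|^2}n+\Big(\frac1m-\frac1n\Big)|b|^2.
$$

The second part is $a^T(W_0/n-I)z+b^T(mW_0^{-1}-I)z$, with $W_0$ a standard Wishart matrix with $n$ degrees of freedom. By the Wishart moment formulas (see von Rosen, 1988), its variance is

$$
\frac{|a|^2|z|^2+(a^Tz)^2}n-2\,\frac{(a^Tb)|z|^2+(a^Tz)(b^Tz)}n+\frac{m|b|^2|z|^2+(m+2)(b^Tz)^2}{(m+1)(m-2)}.
$$

The middle term is obtained by differentiating the mean of an inverse Wishart matrix with respect to the precision matrix. Completing the square in $a-b$ and applying Cauchy–Schwarz bounds this variance by

$$
2|z|^2\Big[\frac{|a-b|^2}n+\Big(\frac1{m-2}-\frac1n\Big)|b|^2\Big]\le2c\,\theta_eN_e.
$$

Finally, $\mathbb EN_e=u^T\big[\frac1n(A_\Sigma-H_\Sigma)+\frac{D+1}{nm}H_\Sigma\big]u$, which proves the claim. ∎

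### A.3 Proof of Proposition 3

Gaussian integration by parts, conditionally on $\Lambda$, gives

$$
\mathbb E[\nabla f(\boldsymbol\xi)]=\mathbb E[f(\boldsymbol\xi)\Psi],\qquad \mathbb E[\operatorname{div}G(\boldsymbol\xi)]=\mathbb E[G(\boldsymbol\xi)^T\Psi] \tag{7}
$$

for smooth $f$ and $G$ whose derivatives have polynomial growth. In particular, $\mathbb E[\boldsymbol\xi^T\Psi]=nI$.

Write $W=\boldsymbol\xi^T\boldsymbol\xi$, so that $\mathbb EW=nA$ and $\mathbb EW^{-1}=H^{-1}/m$. The map $x(x^Tx+I)^{-1}$ and its first two derivatives are bounded. By scaling, those of $\hat G$ are bounded by a power of $\log E$. By dominated convergence, $\hat G(\boldsymbol\xi)$ converges in $L^2$ to $G=\boldsymbol\xi W^{-1}$.

Since $\mathbb E[G^T\Psi]=H^{-1}$, the limiting instrument in Lemma 7 is

$$
F=\boldsymbol\xi-n\boldsymbol\xi W^{-1}H.
$$

It satisfies

$$
\mathbb E[F^T\boldsymbol\xi]=n(A-H),\qquad \mathbb E[F^T\Psi]=0,\qquad \mathbb E[F^TF]=n(A-H)+\frac{n(D+1)}mH. \tag{8}
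$$

Lemma 7 now gives the covariance $\rho V(A,H)$. ∎

### A.4 Proof of Proposition 4

The identity $\mathbb E[\boldsymbol\xi^T\Psi]=nI$ shows that $H_n$ is well defined. The residual from projecting $\boldsymbol\xi$ on $\Psi$ is $F^*=\boldsymbol\xi-\Psi H_n$, and

$$
\mathbb E[F^{*T}\Psi]=0,\qquad \mathbb E[F^{*T}\boldsymbol\xi]=\mathbb E[F^{*T}F^*]=n(A-H_n). \tag{9}
$$

**(a)** Let $x_1,x_2,\dots$ be independent $\mathcal N(0,\Lambda)$ vectors given $\Lambda$, the first $n$ being the rows of $\boldsymbol\xi$. By exchangeability, $H_n^{-1}$ is the second moment matrix of $\mathbb E[\Lambda^{-1}x_1\mid x_1,\dots,x_n]$. This martingale converges in $L^2$ to $\Lambda^{-1}x_1$, because the infinite sequence determines $\Lambda$. Hence $H_n^{-1}$ increases to $H^{-1}$.

If $(A-H_1)b=0$, then (9) with $n=1$ gives $\boldsymbol\xi b=\Psi H_1b$. By (7) and Lemma 6, $\Lambda b$ is constant, so $b=0$.

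**(b)** Let $(\boldsymbol\xi^0,\mathbf R^0)$ have the law that $(\boldsymbol\xi,\mathbf R)$ has under $P_0$. For small $t=(b,d)\in\mathbb R^{2D}$, define $P_t$ by

$$
\boldsymbol\xi=\boldsymbol\xi^0+\mathbf R^0d^T,\qquad \mathbf R=\mathbf R^0+\boldsymbol\xi b,\qquad \mathbf X=\boldsymbol\xi+\mathbf R\gamma^T,\qquad \mathbf Y=\mathbf X\beta^*+\mathbf R.
$$

Put $\beta(t)=\beta^*+b/(1+\gamma^Tb)$. Then $\mathbf Y-\mathbf X\beta(t)=\mathbf R^0/(1+\gamma^Tb)$. The variance of this residual and its covariance with the covariates do not depend on $\Lambda$. Thus $P_t$ is a shift-$X$ model with causal vector $\beta(t)$, whose derivative at zero is $(I,0)$.

The data are a fixed invertible function of $(\boldsymbol\xi,\mathbf R)$, and the map $(\boldsymbol\xi^0,\mathbf R^0)\mapsto(\boldsymbol\xi,\mathbf R)$ has unit Jacobian. If $\Lambda$ were also observed, the density would be positive and smooth in $t$. Its scores for $b$ and $d$ would be

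$$
\boldsymbol\xi^T\big(\mathbf R^0/\rho-\boldsymbol\xi^0\Lambda^{-1}d\big)\qquad\text{and}\qquad\Lambda^{-1}\boldsymbol\xi^{0T}\mathbf R^0.
$$

Their second moments are finite and continuous in $t$, since $\Lambda$ is bounded and $\mathbb E\Lambda^{-1}$ is finite. That model is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Discarding $\Lambda$ preserves this property and replaces the scores by their conditional expectations (ibid., Section 25.5).

At $t=0$, the scores for the observed data are thus $\boldsymbol\xi^T\mathbf R/\rho$ and $\Psi^T\mathbf R$. The information matrix is

$$
\begin{pmatrix}nA/\rho&nI\\ nI&n\rho H_n^{-1}\end{pmatrix}.
$$

It is invertible by (a), and the upper left block of its inverse is $\rho V^*$. The stated inequality is the local asymptotic minimax theorem for this family (ibid., Theorem 8.11).

**(c)** We use score matching (Hyvärinen, 2005). Fix smooth compactly supported maps $G_1,G_2,\dots$ that are uniformly dense among continuous compactly supported maps. They are dense in $L^2$ for every law of $\boldsymbol\xi$.

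The candidates are those $G_j$ with $j\le\log E$ whose derivatives of orders $0,1,2$ are bounded by $\log E$. Let $\hat G$ be the candidate that minimizes the pilot average of

$$
|G_j(\tilde{\boldsymbol\xi}_e)|^2-2\operatorname{tr}\operatorname{div}G_j(\tilde{\boldsymbol\xi}_e).
$$

By (7) and the first assertion of Lemma 7, this average equals $\mathbb E|G_j(\boldsymbol\xi)-\Psi|^2-\mathbb E|\Psi|^2+o_P(1)$, uniformly over candidates. Every fixed $G_j$ is eventually a candidate, so $\hat G$ converges to $\Psi$ in $L^2$, in probability. Lemma 7 applies with limiting instrument $F^*$, and (9) gives the covariance $\rho V^*$. ∎

### A.5 Proof of Theorem 5

We use the following theorem of Gindikin (1975); see also Faraut and Korányi (1994, Chapter VII). For $r>0$, there is a positive measure $\mu_r$ on the positive semidefinite $D\times D$ matrices such that

$$
\int e^{-\operatorname{tr}(TW)/2}\,\mu_r(dT)=(\det W)^{-r/2}\quad\text{for all }W\succ0 \tag{10}
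$$

if and only if $r\in\mathcal G_D$.

**(a)** Change coordinates so that $A_\Sigma=I$, and let $h=1/(1+g)$. By (4), $H\preceq hI$ and $A-H\succeq(1-h)I$. Hence

$$
(A-H)^{-1}\preceq\frac{I}{1-h},\qquad (A-H)^{-1}H(A-H)^{-1}\preceq\frac{hI}{(1-h)^2}. \tag{11}
$$

Substitution in (5) gives $V(A,H)\preceq v(g)I$. Equality holds when $\eta^*=0$ and $H=hI$, which is achieved by a suitable law on two multiples of $I$. Thus $\mathcal R^{KL}(g)=v(g)$.

Now put $\Delta=F[n(A-H)]^{-1}-F^*V^*$. By (8) and (9), $\mathbb E[\Delta^T\boldsymbol\xi]=\mathbb E[\Delta^T\Psi]=0$. Hence $\Delta$ is orthogonal to $F^*$, and

$$
V(A,H)=V^*+\mathbb E[\Delta^T\Delta]. \tag{12}
$$

This proves (a).

**(b), sufficiency.** Let $r\in\mathcal G_D$, and note that $r<m$. Take $\eta^*=0$ and $\Lambda=(I+T)^{-1}$, where $T$ has law proportional to $\det(I+T)^{-n/2}\mu_r(dT)$. By (10), the density of $\boldsymbol\xi$ is

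$$
p(x)\propto e^{-\operatorname{tr}(x^Tx)/2}\det(x^Tx)^{-r/2}.
$$

This function is integrable because $n-r>D-1$. By Tonelli's theorem, the law of $T$ can therefore be normalized.

Under $p$, the matrix $W$ is standard Wishart with $n-r$ degrees of freedom. So $\mathbb EW=(n-r)I$ and $\mathbb EW^{-1}=I/(m-r)$, which give

$$
A=\frac{n-r}nI,\qquad H=\frac{m-r}mI,\qquad H^{-1}A-I=\frac{r(D+1)}{n(m-r)}I=gI.
$$

Since also $\Lambda\preceq I$, the model belongs to $\mathcal P_g$, and $AV(A,H)=v(g)I$.

Differentiating (10) gives $\mathbb E[T\mid\boldsymbol\xi]=rW^{-1}$, so $\Psi=\boldsymbol\xi+r\boldsymbol\xi W^{-1}$. Consequently $\Delta$ is a linear combination of $\boldsymbol\xi$ and $\Psi$. It is orthogonal to both, so it vanishes. By (12), $V^*=V(A,H)$ and $\mathcal R^*(g)=v(g)$.

**(b), necessity.** Write $v=v(g)$. Suppose that a sequence of models in $\mathcal P_g$, normalized by $A_\Sigma=I$, has $\operatorname{tr}V^*\to Dv$. Since $V^*\preceq V(A,H)\preceq vI$, both matrices tend to $vI$. Both inequalities in (11) must then become equalities in the limit. Together with (12), this gives

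$$
A\to I,\qquad H\to hI,\qquad H_n\to\Big(1-\frac1{nv}\Big)I,\qquad \mathbb E|\Delta|^2\to0.
$$

Solve the definition of $\Delta$ for $\Psi$. The coefficient of $\boldsymbol\xi$ tends to a scalar matrix $aI$. The coefficient of $\boldsymbol\xi W^{-1}$ is

$$
H(A-H)^{-1}(V^*)^{-1}H_n^{-1}\ \to\ \frac{I}{g(v-1/n)}=rI.
$$

The second moments of $\boldsymbol\xi$ and $\boldsymbol\xi W^{-1}$ stay bounded. Therefore

$$
\mathbb E|\Psi-\nabla\Phi(\boldsymbol\xi)|^2\to0,\qquad\text{where }\ \Phi(x)=\frac a2|x|^2+\frac r2\log\det(x^Tx). \tag{13}
$$

Both $\mathbb E\Lambda$ and $\mathbb E\Lambda^{-1}$ are bounded along the sequence, so the laws of $\Lambda$ are tight in the open positive definite cone. Pass to a weak limit $\pi$, and let $p$ be the corresponding Gaussian mixture density. The laws of $\boldsymbol\xi$ converge weakly to $p$.

Let $\mathcal U$ be the set of $n\times D$ matrices of rank $D$. It is open, and it is connected because $n>D$. The density $p$ is continuous on $\mathcal U$, since the Gaussian likelihood is bounded in $\Lambda$, locally uniformly on $\mathcal U$. For smooth $f$ with compact support in $\mathcal U$, equations (7) and (13) yield

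$$
\int(\nabla f-f\nabla\Phi)\,p=0.
$$

Thus $pe^\Phi$ has zero distributional gradient and is constant on $\mathcal U$. For some $C>0$ and all $W\succ0$, this means that

$$
(\det W)^{-r/2}=C\int e^{-\operatorname{tr}((\Lambda^{-1}-aI)W)/2}(\det\Lambda)^{-n/2}\,\pi(d\Lambda).
$$

Replace $W$ by $\tau W$ and let $\tau\to\infty$. The left side stays bounded, so $\operatorname{tr}((\Lambda^{-1}-aI)W)\ge0$ almost surely. Applying this to a countable dense set of matrices $W$ gives $\Lambda^{-1}-aI\succeq0$ almost surely. We have obtained a representation of the form (10), so $r\in\mathcal G_D$.

**(c)** Every positive integer belongs to $\mathcal G_D$. If $\lceil r\rceil<m$, then $g'\ge g$, and (b) gives $\mathcal R^*(g)\ge\mathcal R^*(g')=v(g')$. If $\lceil r\rceil=m$, use $V^*\succeq(nA_\Sigma)^{-1}$.

**(d)** By Proposition 4(a), $V^*$ decreases with $n$. It therefore suffices to treat $n=D+1$. We spread a perturbation over many scales, as in admissibility proofs for two-dimensional normal means (Brown, 1971).

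Let $\varphi$ be the standard Gaussian density on $\mathbb R^{n\times D}$. For $0<\varepsilon<1/2$ and $W=x^Tx$, put

$$
f_\varepsilon(x)=\sqrt\varepsilon\,\det(W+\varepsilon I)^{-1/2},\qquad\text{so that}\qquad\nabla f_\varepsilon=-f_\varepsilon\,x(W+\varepsilon I)^{-1}.
$$

Under $\varphi$, the eigenvalues $\lambda_1<\dots<\lambda_D$ of $W$ have density proportional to $e^{-\sum_i\lambda_i/2}\prod_{i<j}(\lambda_j-\lambda_i)$. We have

$$
f_\varepsilon^2\prod_{j\ge2}(\lambda_j-\lambda_1)\le\frac{\varepsilon}{\lambda_1+\varepsilon},\qquad |\nabla f_\varepsilon|^2\le\frac{Df_\varepsilon^2}{\lambda_1+\varepsilon}.
$$

Integrating out $\lambda_2,\dots,\lambda_D$ gives, as $\varepsilon\to0$,

$$
\int f_\varepsilon^2\varphi\le C_D\int_0^\infty\frac{\varepsilon e^{-\lambda/2}}{\lambda+\varepsilon}\,d\lambda\to0,\qquad \int|\nabla f_\varepsilon|^2\varphi\le C_D\int_0^\infty\frac{\varepsilon\,d\lambda}{(\lambda+\varepsilon)^2}=C_D.
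$$

Hence $f_\varepsilon\to0$ weakly in the Gaussian Sobolev space with squared norm $\int(f^2+|\nabla f|^2)\varphi$. By Mazur's lemma, there are finite convex combinations $f=\sum_l\omega_lf_{\varepsilon_l}$ whose norm is arbitrarily small.

On the other hand, there is a constant $c_D>0$ such that, for all $\varepsilon<1/2$,

$$
\int f_\varepsilon\,(W+\varepsilon I)^{-1}\varphi\ \succeq\ c_DI. \tag{14}
$$

Indeed, the left side is a scalar matrix by rotation invariance. Consider the event that $\lambda_1\le\varepsilon$ and all other eigenvalues lie in $[1,2]$. Its probability is at least a constant times $\varepsilon$, and on it $f_\varepsilon\operatorname{tr}(W+\varepsilon I)^{-1}$ is at least a constant times $1/\varepsilon$.

Fix $K>g/c_D$, and let $p=(1+Kf)\varphi/Z$, where $Z$ is the normalizing constant. The identity

$$
\det(W+\varepsilon I)^{-1/2}=(2\pi)^{-D/2}\int e^{-z^T(W+\varepsilon I)z/2}\,dz
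$$

shows that $p$ is the density of $\boldsymbol\xi$ for a rotation invariant law on the matrices $\Lambda=(I+zz^T)^{-1}$, with an atom at $I$. Take $\eta^*=0$. The same identity gives

$$
H^{-1}=I+\frac KZ\sum_l\omega_l\int f_{\varepsilon_l}(W+\varepsilon_lI)^{-1}\varphi,\qquad \Psi=\boldsymbol\xi-\frac{K\nabla f(\boldsymbol\xi)}{1+Kf(\boldsymbol\xi)}.
$$

In particular, $\Lambda$ is bounded and $\mathbb E\Lambda^{-1}$ is finite.

Let the norm of $f$ tend to zero. Then $Z\to1$ and $A\to I$, while (14) gives $H^{-1}\succeq(1+Kc_D/Z)I$. The model therefore eventually belongs to $\mathcal P_g$. Since $F^*$ is a projection residual,

$$
n\operatorname{tr}(A-H_n)\le\mathbb E|\boldsymbol\xi-\Psi|^2\le K^2\int|\nabla f|^2\varphi\to0.
$$

It follows that $\operatorname{tr}(AV^*)\to\infty$. ∎

### A.6 Auxiliary Lemmas

The pilot uses fourth moments, an idea that goes back to Geary (1942).

**Lemma 6.** *Let $x\mid\Sigma\sim\mathcal N(0,\Sigma)$, with $\Sigma$ random and bounded. Suppose that $\mathbb E[f(x)\,b^Tx]=h^T\mathbb E\nabla f(x)$ for all polynomials $f$ of degree at most three. Then $\Sigma b=h$ almost surely. Consequently, in a shift-$X$ model, $E_0$ environments yield estimates $\tilde\beta,\tilde\gamma$ with error $O_P(E_0^{-1/2})$.*

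*Proof.* Put $d=\Sigma b-h$. Integration by parts turns the hypothesis into $\mathbb E[d^T\nabla f(x)]=0$. Linear $f$ gives $\mathbb Ed=0$. The choice $f=(a^Tx)^2(b^Tx)$ then gives

$$
2\,\mathbb E(a^Td)^2+\mathbb E\big[(b^Td)(a^T\Sigma a)\big]=0.
$$

For $a=b$, this reads $3\,\mathbb E(b^Td)^2=0$. The second term therefore vanishes for every $a$, and $d=0$.

For the pilot, consider the equations

$$
\mathbb E[f(X)Y]=\mathbb E[f(X)X^T]\beta^*+\mathbb E[\nabla f(X)]^T\eta^*,
$$

indexed by the monomials $f$ of degree at most three. By the first assertion and the assumption of Section 2.2, this linear system in $(\beta^*,\eta^*)$ has full column rank. All moments are finite, so the least squares solution $(\tilde\beta,\tilde\eta)$ of its empirical version has error $O_P(E_0^{-1/2})$. Let $\tilde\rho$ be the mean squared residual at $\tilde\beta$, and take $\tilde\gamma=\tilde\eta/\tilde\rho$. ∎

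Below, $\tilde O_P$ hides powers of $\log E$. Expectations of fitted maps are taken over a new environment, with the pilot data held fixed.

**Lemma 7.** *Suppose that $\hat G$ is selected, using the pilot data, from a deterministic list of at most $\log E$ maps whose derivatives of orders $0,1,2$ are bounded by a fixed power of $\log E$. Uniformly over the maps $G_j$ in this list, the pilot averages of $|G_j(\tilde{\boldsymbol\xi}_e)|^2$ and $\operatorname{div}G_j(\tilde{\boldsymbol\xi}_e)$ are within $\tilde O_P(E^{-1/3})$ of $\mathbb E|G_j(\boldsymbol\xi)|^2$ and $\mathbb E\operatorname{div}G_j(\boldsymbol\xi)$.*

*Suppose further that $\mathbb E|\hat G(\boldsymbol\xi)-G|^2\to0$ in probability, for a square integrable function $G$ of $\boldsymbol\xi$. Define*

$$
C=n(\mathbb E[G^T\Psi])^{-1},\qquad F=\boldsymbol\xi-GC^T,\qquad M=\mathbb E[F^T\boldsymbol\xi],
$$

*and assume that $C$ exists and $M$ is invertible. Then (6) satisfies*

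$$
\sqrt E(\hat\beta-\beta^*)\Rightarrow\mathcal N\big(0,\rho M^{-1}\mathbb E[F^TF]M^{-T}\big).
$$

*Proof.* Put $b=\beta^*-\tilde\beta$ and $d=\gamma-(1+\gamma^Tb)\tilde\gamma$. Both are $O_P(E^{-1/3})$ by Lemma 6. Direct substitution gives

$$
\tilde{\boldsymbol\xi}-\boldsymbol\xi=\mathbf Rd^T-\boldsymbol\xi b\tilde\gamma^T,\qquad \tilde{\mathbf R}-\tilde{\boldsymbol\xi}b=(1+\gamma^Tb)\mathbf R-(\tilde{\boldsymbol\xi}-\boldsymbol\xi)b. \tag{15}
$$

By the derivative bounds, replacing $\tilde{\boldsymbol\xi}_e$ by $\boldsymbol\xi_e$ changes each pilot average by $\tilde O_P(E^{-1/3})$. Chebyshev's inequality and a union bound over the list now prove the first assertion.

That assertion and (7) imply, in probability, that $\hat C\to C$ and $\hat F(\boldsymbol\xi)\to F$ in $L^2$. They also give

$$
\mathbb E\operatorname{div}\hat F(\boldsymbol\xi)=nI-\hat C\,\mathbb E\operatorname{div}\hat G(\boldsymbol\xi)=\tilde O_P(E^{-1/3}).
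$$

Let $U=\hat F(\tilde{\boldsymbol\xi})^T(\tilde{\mathbf R}-\tilde{\boldsymbol\xi}b)$. Expand $\hat F$ around $\boldsymbol\xi$ and use (15). The vector $\mathbf R$ is centered, has covariance $\rho I$ and is independent of $\boldsymbol\xi$. Both $\mathbf R$ and $\boldsymbol\xi$ have moments of all orders. Hence

$$
\mathbb EU=(1+\gamma^Tb)\,\rho\,\mathbb E[\operatorname{div}\hat F(\boldsymbol\xi)]\,d+\tilde O_P(E^{-2/3})=o_P(E^{-1/2}).
$$

The same bounds give $\mathbb E|U-F^T\mathbf R|^2=o_P(1)$ and $\mathbb E|\hat F(\tilde{\boldsymbol\xi})^T\tilde{\boldsymbol\xi}-F^T\boldsymbol\xi|=o_P(1)$.

Given the pilot data, the remaining $E(1-o(1))$ environments are i.i.d. Chebyshev's and Markov's inequalities, with the law of large numbers, therefore yield

$$
\frac1{\sqrt E}\sum_eU_e=\frac1{\sqrt E}\sum_eF_e^T\mathbf R_e+o_P(1),\qquad \frac1E\sum_e\hat F(\tilde{\boldsymbol\xi}_e)^T\tilde{\boldsymbol\xi}_e=M+o_P(1).
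$$

By (6), $\hat\beta-\beta^*=\big(\sum_e\hat F(\tilde{\boldsymbol\xi}_e)^T\tilde{\boldsymbol\xi}_e\big)^{-1}\sum_eU_e$. The central limit theorem completes the proof. ∎
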